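# Locally Switched Sliding Modes for Separable Convex Optimization: A Network-Flow Dichotomy and an Exponential Slowdown

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper asks when discontinuous dynamics let a network solve a separable convex program with neither multiplier states nor an exact penalty parameter. We consider a connected system of linearly independent affine inequalities, fewer in number than the agents, in which each inequality involves at least two agents and any two share at most one. Suppose each agent knows only its own cost and switches only on its own constraints, with solutions in the sense of Krasovskii. Then a law that works for all costs exists if and only if the constraint matrix is a scaled node-arc incidence matrix. In that case we give a bounded, always feasible law that converges for all convex costs with a nonempty bounded solution set. The dichotomy holds because sliding duty cycles are forced to be exponential functions of the multipliers. As a result, on a chain of three agents, every stable law of this kind that works for all costs has solutions whose convergence time is exponential in the multipliers. Finally, on a path of seven agents, we rule out every memoryless, locally bounded, o-minimally definable law that uses the states and costs of neighbors, wherever its discontinuities lie.**

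## I. Introduction

Agents that share an inequality constraint have to put a price on it. Primal-dual dynamics store this price in a state. Exact-penalty dynamics store nothing: the trajectory slides along the constraint, and the weight given to the violating side, the *duty cycle*, equals the multiplier divided by the penalty parameter $\kappa$. A duty cycle is at most one, so $\kappa$ must dominate multipliers that no agent knows.

Niederländer and Cortés [1] remove $\kappa$ by projecting onto the tangent cone of the constraint set, and argue that the resulting dynamics are distributed. However, the projection onto a chain of active constraints depends on data from the whole chain (see Section VI). Our objective is to determine whether any other local discontinuous law can achieve their goal.

*Literature Review.* Sliding modes were used for constrained optimization in [4], and exact-penalty circuits with a global parameter are studied in [5]. The switching method of [6] needs no such parameter, but every agent must know whether any constraint is violated. The work [3] removes the parameter for sign constraints, where the projection decouples. The works [1], [2] extend that design to coupling constraints. Later distributed methods that maintain feasibility [7], [8] use auxiliary variables, and the recent sliding-mode solver [9] keeps multiplier states. The closest obstruction we know is in [10]. It limits the convergence rate of a class of memoryless consensus iterations and does not cover sliding modes. We know of no earlier lower bound for the discontinuous laws considered here.

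We borrow several ideas. Gluing certificates across a cut is standard in distributed verification [11], and our functional equation is of a classical type [12]. Our convergent law uses the detailed-balance rates of reversible queueing networks [13], and its analysis uses the logarithmic mean as in [14].

*Statement of Contributions.* We treat affine inequality constraints, with no equality constraints and no auxiliary states.

- Under assumptions (A1)–(A2) below, a law in which agents know only their own costs and switch only on their own constraints can be correct for all costs if and only if the constraints are of network-flow type (Theorem 5.2). Sufficiency comes from an explicit law (Theorem 5.1).
- On three ordered agents, every such law that is correct and stable has worst-case convergence time $e^{\Omega(\|\nu^*\|_\infty)}$, where $\nu^*$ is the optimal multiplier. Our law attains this on the same instances, up to the constant in the exponent (Theorem 5.3).
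- In the information model of [1], no locally bounded definable law is correct for all quadratic costs on a fixed problem with seven agents (Theorem 5.4).

## II. Preliminaries

We write $\operatorname{co}$ for the convex hull, $e_i$ for the $i$th unit vector, $\mathbb 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1[\cdot]$ for an indicator.

### A. Discontinuous Dynamical Systems

Given a locally bounded vector field $\Phi$ and a set $W\subset\mathbb R^n$, let

$$\mathcal F(x)=\operatorname{co}\{\lim\nolimits_j\Phi(x^j)\mid x^j\in W,\ x^j\to x\}.\tag{1}$$

For closed $W$, this is the *Krasovskii regularization* relative to $W$. If $W$ is open with null complement and $\Phi$ is continuous on $W$, it is the *Filippov regularization* [15]. A solution is an absolutely continuous curve with $\dot x\in\mathcal F(x)$ almost everywhere. A point $x$ is an *equilibrium* if $0\in\mathcal F(x)$. A bounded, upper semicontinuous inclusion on $\mathbb R^n$ with nonempty compact convex values has solutions on $[0,\infty)$ from every point [16].

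Every equilibrium is a constant solution. Conversely, the limit $\bar x$ of a convergent solution is an equilibrium. Otherwise some linear functional would be at least $1$ on $\mathcal F(x)$ for all $x$ near $\bar x$, and would grow without bound along the solution.

### B. Definable Functions

*Definable* means definable in a fixed o-minimal expansion of the real field. This covers semialgebraic functions and, by [18], functions built from arithmetic, $\exp$, $\log$, finite case distinctions, and minimization over definable sets. We use three facts [17, Chapters 3–4].

- **(D1)** A definable function is continuous on each cell of a finite cell decomposition, which can be chosen compatible with given definable sets.
- **(D2)** If $\Gamma\neq\emptyset$ is definable, then $\dim(\operatorname{cl}\Gamma\setminus\Gamma)<\dim\Gamma$.
- **(D3)** A definable subset of $\mathbb R\times\mathbb R^d$ has dimension at most one if all its fibers over $\mathbb R$ are finite. If it has dimension at most one, all but finitely many of these fibers are finite.

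## III. Problem Statement

Agents $1,\dots,n$ with scalar states seek to solve

$$\min\Big\{f(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ x\in G\Big\},\qquad G=\{x\mid Bx\le b\},\tag{2}$$

where each $f_i:\mathbb R\to\mathbb R$ is convex and $B\in\mathbb R^{m\times n}$ has rows $B_k$, viewed as vectors in $\mathbb R^n$. Let $g_k(x)=\langle B_k,x\rangle-b_k$ and $K(x)=\{k\mid g_k(x)=0\}$. Let $U_k$ be the support of $B_k$, and let $K_i=\{k\mid i\in U_k\}$. Two agents are neighbors if they share a constraint. We assume:

- **(A1)** $\operatorname{rank}B=m<n$, and the graph of neighbors is connected.
- **(A2)** $|U_k|\ge2$ for all $k$, and $|U_k\cap U_l|\le1$ for $k\ne l$.

Assumption (A2) holds, for example, when constraints are attached to distinct edges of a graph. By (A1), every set of constraints is the active set of some point of $G$. Moreover, every $S\subset K(x)$ is the active set of points of $G$ arbitrarily close to $x$.

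A *switching law* is a collection of functions $\phi_i(x,p_i,S)$, indexed by $S\subset K_i$ and continuous in $(x,p_i)\in G\times\mathbb R$. Agent $i$ runs

$$\dot x_i=\phi_i(x,p_i,K(x)\cap K_i),\qquad p_i\in-\partial f_i(x_i).$$

The functions may depend on all of $(B,b)$, but not otherwise on the costs. An agent may use the entire network state in a continuous way, but it switches only on its own constraints. Writing $\phi(x,p,S)=(\phi_i(x,p_i,S\cap K_i))_i$, the regularization relative to $G$ is

$$\mathcal F(x)=\operatorname{co}\{\phi(x,p,S)\mid p\in-\partial f(x),\ S\subset K(x)\}.\tag{3}$$

Laws that also operate outside $G$, by switching on $\{k\mid g_k(x)\ge0\}$, have the same regularization at points of $G$. An example is the exact-penalty law $\phi_i=p_i-\kappa\sum_{k\in S}B_{ki}$ of [1].

Our lower bounds use only the costs $f_i(x_i)=\frac12(x_i-a_i)^2$. For these, $p=a-x$ and the optimizer $x^*(a)$ is unique. A law is *exact* if, for every $a\in\mathbb R^n$, its set of equilibria in $G$ is $\{x^*(a)\}$. By Section II-A, exactness is necessary if solutions are to exist for all time and all converge to the optimizer. For a switching law, exactness says that for all $x\in G$ and $p\in\mathbb R^n$,

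$$0\in\operatorname{co}\{\phi(x,p,S)\mid S\subset K(x)\}\iff p\in\operatorname{cone}\{B_k\mid k\in K(x)\}.\tag{4}$$

We say that $B$ is of *network type* if there are $c_1,\dots,c_m>0$ such that each column of $\operatorname{diag}(c)^{-1}B$ has either one nonzero entry, or two nonzero entries that sum to zero. Up to scaling, agents are then the arcs of a network and constraints are its nodes.

## IV. Duty-Cycle Characterization of Multipliers

An element of (3) is the mean velocity under a probability distribution on the sets $S$. Agents on opposite sides of a constraint $k$ are linked only by one number in $[0,1]$, the probability that $k\in S$. The next result describes which linear relations can be verified through two such numbers.

**Lemma 4.1** (Three-party test)**.** *Let $\beta_1,\beta_2\ne0$. Let $D_1,D_2\subset[0,\infty)$ and $Q\subset\mathbb R$ each omit at most countably many points. Suppose that convex sets $\Lambda_1(s_1),\Lambda_2(s_2)\subset[0,1]$ and $Z(q)\subset\mathbb R^2$ satisfy*

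$$Z(q)\cap\big(\Lambda_1(s_1)\times\Lambda_2(s_2)\big)\ne\emptyset\iff q=\beta_1s_1+\beta_2s_2\tag{5}$$

*for all $(s_1,s_2,q)\in D_1\times D_2\times Q$. Then:*

*(i) each $\Lambda_j(s)$ contains a point that lies in no $\Lambda_j(\tilde s)$ with $\tilde s\ne s$;*

*(ii) $\beta_1\beta_2<0$;*

*(iii) if no points are omitted and $\Lambda_j(s)=\{h_j(s)\}$ with $h_j$ continuous and $h_j(0)=0$, then $h_j(s)=\eta_j(1-e^{-c|\beta_j|s})$ for some $c>0$ and $\eta_1,\eta_2\in(0,1]$.*

*Proof.* (i) Given $s_1$, choose $s_2\in D_2$ with $q=\beta_1s_1+\beta_2s_2\in Q$, and take a point of the intersection in (5). By (5), its first coordinate lies in no other $\Lambda_1(\tilde s)$. The case $j=2$ is symmetric.

(ii) Suppose $\beta_1\beta_2>0$. After rescaling the parameters, $\beta_1=\beta_2=1$.

Among three intervals with a common point, one is contained in the union of the other two. By (i), each rational therefore lies in at most two of the sets $\Lambda_j(s)$, so only countably many of them have more than one point. Remove the corresponding parameters from $D_j$. Now $\Lambda_j(s)=\{h_j(s)\}$ with $h_j$ injective.

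Let $D_2^\circ$ consist of those $s\in D_2$ for which $h_2(s)$ is approached from both sides by other values of $h_2$. A set of reals has only countably many points that are isolated on one side, so $D_2^\circ$ omits only countably many points.

We claim that, for fixed $q\in Q$, the points $(h_1(s_1),h_2(s_2))$ with $s_1\in D_1$, $s_2\in D_2^\circ$ and $s_1+s_2=q$ are collinear. They lie in $Z(q)$ and have distinct abscissas. Suppose three of them span a triangle, and let $(h_1(s_1),h_2(s_2))$ be the vertex with the middle abscissa. The triangle contains a vertical segment of positive length ending at this vertex. That segment contains a point $(h_1(s_1),h_2(\tilde s))$ with $\tilde s\ne s_2$, which contradicts (5).

Choose $s_1^0,s_2^0$ such that $s_1^0+j\in D_1$, $s_2^0+j\in D_2^\circ$ and $s_1^0+s_2^0+j\in Q$ for all integers $j\ge0$. The increments

$$u_j=h_1(s_1^0+j+1)-h_1(s_1^0+j),\qquad v_j=h_2(s_2^0+j+1)-h_2(s_2^0+j)$$

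are nonzero. Collinearity of the points with offsets $(j,l+2)$, $(j+1,l+1)$ and $(j+2,l)$ gives $u_jv_l=u_{j+1}v_{l+1}$. Hence $u_j=\rho^ju_0$ and $v_l=\rho^{-l}v_0$ for a constant $\rho\neq 0$. Both sequences are bounded, so $\rho=\pm1$. If $\rho=1$, then $h_1$ is unbounded. If $\rho=-1$, then $h_1(s_1^0+2)=h_1(s_1^0)$. Both are impossible.

(iii) Rescale so that $\beta_1=1$ and $\beta_2=-1$. Each $h_j$ is continuous and injective, so it increases strictly from $0$ to a limit $\eta_j\le1$. For $q\ge0$, (5) gives

$$Z(q)\cap\big([0,\eta_1)\times[0,\eta_2)\big)=\{(h_1(s+q),h_2(s))\mid s\ge0\}.$$

This set is convex and meets each vertical line at most once, so it lies on a line. Letting $s\to\infty$ shows that the line passes through $(\eta_1,\eta_2)$.

Put $z_j=1-h_j/\eta_j$. Then $z_1(s+q)/z_2(s)$ does not depend on $s$, so $z_1(s+q)=z_1(q)z_2(s)$. Taking $q=0$ gives $z_1=z_2$. A continuous, strictly decreasing, positive solution of this equation is $e^{-cs}$ with $c>0$. ∎

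**Proposition 4.2** (Duty cycles are exponential)**.** *Assume (A1)–(A2), and let $\phi$ be an exact switching law. Let $x\in G$, let distinct $k,l\in K(x)$ share agent $i$, and suppose $e_i\notin\operatorname{span}\{B_j\mid j\in K(x)\}$. Then, for each $s\ge0$, the equation*

$$(1-\lambda)\,\phi(x,sB_k,\emptyset)+\lambda\,\phi(x,sB_k,\{k\})=0\tag{6}$$

*has a unique solution $\lambda=h_k(s)\in[0,1]$. It has the form $h_k(s)=\eta_k(1-e^{-c_ks})$, with $\eta_k\in(0,1]$ and $c_k>0$. The same holds for $l$, and*

$$B_{ki}/c_k+B_{li}/c_l=0.\tag{7}$$

*Proof.* For $J\subset K(x)$, let $\mathcal F_J(p)=\operatorname{co}\{\phi(x,p,S)\mid S\subset J\}$. Apply (4) at points tending to $x$ whose active set is $J$. By continuity,

$$p\in\operatorname{cone}\{B_j\mid j\in J\}\ \Longrightarrow\ 0\in\mathcal F_J(p).\tag{8}$$

In particular, $\phi(x,0,\emptyset)=0$ and (6) has a solution.

Let $J=\{k,l\}$, $\beta_1=B_{ki}$ and $\beta_2=B_{li}$. For $s_1,s_2\ge0$ and $q\in\mathbb R$, set

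$$p=s_1B_k+s_2B_l+(q-\beta_1s_1-\beta_2s_2)e_i .$$

If $q=\beta_1s_1+\beta_2s_2$, then $0\in\mathcal F_J(p)$ by (8). Otherwise $p$ is outside the span of the active rows, and $0\notin\mathcal F_J(p)$ by (4).

Consider a distribution on subsets $S\subset J$, with $\lambda_1=\Pr(k\in S)$ and $\lambda_2=\Pr(l\in S)$. The agents fall into four groups.

- Agents outside $U_k\cup U_l$ have zero velocity.
- By (A2), the mean velocities of the agents in $U_k\setminus\{i\}$ depend only on $s_1$ and $\lambda_1$, and are affine in $\lambda_1$. Let $\Lambda_1(s_1)$ be the set of $\lambda_1$ for which they all vanish.
- Define $\Lambda_2(s_2)$ from $U_l\setminus\{i\}$ in the same way.
- Agent $i$ has $p_i=q$. Let $Z(q)$ be the set of $(\lambda_1,\lambda_2)$ arising from distributions under which its mean velocity vanishes.

These sets are convex and satisfy (5).

Each $\Lambda_j(s)$ is nonempty and is cut out by affine equations, so it is a point or all of $[0,1]$. Lemma 4.1(i) excludes the second case. Thus $\Lambda_j$ is a function with closed graph and values in $[0,1]$, hence continuous. It vanishes at $0$ because $\phi(x,0,\emptyset)=0$.

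Every solution of (6) lies in $\Lambda_1(s)$, so $\Lambda_1(s)=\{h_k(s)\}$. Likewise $\Lambda_2(s)=\{h_l(s)\}$. Lemma 4.1(ii) and (iii) give the result, with $c_k=c|B_{ki}|$ and $c_l=c|B_{li}|$. ∎

*Remark* 4.3 (No algebraic law)*.* The exact penalty uses the linear code $h_k(s)=s/\kappa$, which fails for $s>\kappa$. Under the hypotheses of Proposition 4.2, the exponential code is the only one that works for all $s$. In particular, the law cannot be semialgebraic. •

## V. Distributed Optimization without Multipliers

### A. The Network-Flow Dichotomy

Let $B$ be of network type. Rescale the rows of $(B,b)$, which leaves $G$ unchanged, so that the nonzero entries of column $i$ are $\pm w_i$ with $w_i>0$. Let $k^+(i)$ and $k^-(i)$ be the rows containing $+w_i$ and $-w_i$. A missing row is replaced by a fictitious constraint $0$ that is never active. With $r(u)=1/(1+e^{-u})$, define

$$\phi_i(x,p_i,S)=\frac1{w_i}\Big(r(p_i/w_i)\,\mathbf 1[k^+(i)\notin S]-r(-p_i/w_i)\,\mathbf 1[k^-(i)\notin S]\Big).\tag{9}$$

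Each agent attempts both directions at logistic rates, and drops a direction when it is blocked. Once the rows are scaled, it needs only its own marginal cost, $w_i$, and at most two bits.

**Theorem 5.1** (Convergence without tuning)**.** *Let $B$ be of network type with full row rank, and let (2) have a nonempty bounded solution set and optimal value $f^*$. From every $x_0\in G$, the law (9) has a solution in $G$ defined on $[0,\infty)$. Along every solution, $f$ is nonincreasing and $x(t)$ converges to the solution set.*

*More precisely, let $\Delta$ be the diameter of $\{x\in G\mid f(x)\le f(x_0)\}$, let $P$ bound $|p_i|/w_i$ on this set for all $i$, and let*

$$\theta=\frac{r(-P)^{m+1}}{n^m\max_iw_i^2}.$$

*Then $f(x(t))-f^*\le\Delta^2/(\theta t)$. If $f$ is $1$-strongly convex, then $f(x(t))-f^*\le e^{-2\theta t}(f(x_0)-f^*)$.*

*Proof.* Extend (3) to $\mathbb R^n$ by letting $S$ range over the sets with $\{k\mid g_k>0\}\subset S\subset\{k\mid g_k\ge0\}$. The extension is bounded and upper semicontinuous, with compact convex values, so solutions exist for all time. If $k\in S$, then $B_{ki}\phi_i\le0$ for every $i$. Hence $g_k$ cannot increase while it is positive, and $G$ is invariant.

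Fix a time $t>0$ at which the inclusion holds and at which $x$ and all $f_i\circ x_i$ are differentiable. Almost every $t$ is of this kind. For $k\in K(x)$, the function $g_k\circ x$ is maximal at $t$, so $\langle B_k,\dot x\rangle=0$. For $p\in-\partial f(x)$, the function $f\circ x+\langle p,x\rangle$ is minimal at $t$, so $\frac{d}{dt}f=-\langle p,\dot x\rangle$.

Write $\dot x$ as a mean of vectors $\phi(x,p,S)$, and let $z_k=\Pr(k\notin S)$. Then $z_k=1$ for inactive $k$, including $k=0$. Each $\phi_i$ is continuous and nondecreasing in $p_i$. By the intermediate value theorem, there is a single $p\in-\partial f(x)$ such that

$$w_i\dot x_i=y_i^+-y_i^-,\qquad y_i^\pm=r(\pm p_i/w_i)\,z_{k^\pm(i)}.$$

Let $r_0=r(-\max_i|p_i|/w_i)$, and consider the graph on $\{0,\dots,m\}$ with edges $\{k^+(i),k^-(i)\}$. It is connected, because the rows in a component not containing $0$ would sum to zero.

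For active $k$, the identity $\langle B_k,\dot x\rangle=0$ equates a sum of at most $n$ terms, each at most $z_k$, with a sum of nonnegative terms. The latter includes a term at least $r_0z_l$ for each neighbor $l$ of $k$. Thus $z_k\ge(r_0/n)z_l$. This also holds for inactive $k$. Following a path to $0$ gives $z_k\ge(r_0/n)^m$ for all $k$.

Set $\nu_k=-\log z_k\ge0$, which vanishes for inactive $k$, and let $\rho=p-B^\top\nu$. Since $r(u)/r(-u)=e^u$, we have $\log(y_i^+/y_i^-)=\rho_i/w_i$. The mean value theorem gives $\dot x_i=\theta_i\rho_i$, where

$$\theta_i\ge\min\{y_i^+,y_i^-\}/w_i^2\ge r_0^{m+1}/(n^mw_i^2).$$

Since $\langle\nu,B\dot x\rangle=0$,

$$\tfrac{d}{dt}f=-\langle\rho,\dot x\rangle=-\textstyle\sum_i\theta_i\rho_i^2\le0 .$$

The solution therefore stays in the initial sublevel set, which is compact because the solution set is bounded. On this set $\theta_i\ge\theta$.

Let $x^*$ be an optimizer and let $V=f(x)-f^*$. Since $\langle\nu,B(x^*-x)\rangle=\langle\nu,g(x^*)\rangle\le0$, convexity gives

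$$V\le\langle p,x^*-x\rangle\le\|\rho\|\,\|x-x^*\|.$$

Hence $\dot V\le-\theta V^2/\Delta^2$. Under $1$-strong convexity we may subtract $\frac12\|x-x^*\|^2$ on the right, which gives $V\le\frac12\|\rho\|^2$ and $\dot V\le-2\theta V$. Integration yields both rates, and compactness yields convergence to the solution set. ∎

**Theorem 5.2** (Dichotomy)**.** *Under (A1)–(A2), an exact switching law exists if and only if $B$ is of network type.*

*Proof.* If $B$ is of network type, then (9) is exact by Theorem 5.1 and Section II-A.

Conversely, let $\phi$ be exact, and let $k\ne l$ share agent $i$. Take $x$ with $K(x)=\{k,l\}$. By (A2), each of these rows involves an agent that the other does not, so $e_i\notin\operatorname{span}\{B_k,B_l\}$. Proposition 4.2 gives $B_{ki}B_{li}<0$. Three numbers cannot have pairwise opposite signs, so every agent lies in at most two constraints.

Form a graph $H$ on the constraints, with one edge for each agent that lies in two of them. By (A2), $H$ is simple. Give the edge of agent $i$, traversed from $k$ to $l$, the gain $|B_{ki}/B_{li}|$. Numbers $c_k>0$ satisfying (7) on all edges exist if the product of the gains around every cycle is one.

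Suppose this fails, and take a shortest cycle whose product is not one. It has no chord, since a chord would split it into two shorter cycles whose products multiply to the original one. Let $J$ be its vertex set, and take $x$ with $K(x)=J$.

Some constraint $k_0\in J$ involves an agent $j_0$ that is not an edge of the cycle. Otherwise the agents of the cycle would form the whole connected network, giving $m=n$. As there is no chord, $j_0$ lies in no other constraint of $J$.

Let $i$ be an agent of the cycle, and suppose $e_i=\sum_{k\in J}\gamma_kB_k$. Coordinate $j_0$ gives $\gamma_{k_0}=0$. The cycle agents other than $i$ form a path through all of $J$, and their coordinates then force $\gamma=0$, which is absurd.

Proposition 4.2 therefore applies to every edge of the cycle at the same point $x$. Each $c_k$ is determined by (6), independently of the edge used. By (7), each gain equals $c_k/c_l$, so their product is one. This is a contradiction. ∎

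### B. The Cost of Not Knowing the Penalty Parameter

The constant $\theta$ in Theorem 5.1 is exponentially small in the marginal costs. This cannot be avoided, even if agents use arbitrarily large cost-dependent gains.

**Theorem 5.3** (Exponential slowdown)**.** *Consider the constraints $x_1\le x_2\le x_3$. For $M\ge2$ let $a=(2M,1,-M)$, so that $x^*=\frac{M+1}{3}\mathbb 1$ and $\|\nu^*\|_\infty=\frac{5M-1}{3}$.*

*(i) Let $\phi$ be an exact switching law under which the optimizer is Lyapunov stable for all quadratic costs of Section III. There are $c_0,C_0>0$, depending only on $\phi$, such that for every $M\ge 2$ some solution from $x(0)=0$ satisfies*

$$\|x(t)-x^*\|_\infty\ge M/6\qquad\text{for all } 0\le t\le e^{c_0M}/C_0 .$$

*Moreover, a constant additive disturbance of norm at most $C_0e^{-c_0M}$ turns $0$ into an equilibrium.*

*(ii) Every solution of (9) from $0$ satisfies $\|x(t)-x^*\|\le3M\exp(-e^{-9M}t/72)$.*

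*Proof.* For (ii), apply Theorem 5.1 with $w_i=1$, $P=3M$ and $r(-P)\ge e^{-3M}/2$. Then use $\frac12\|x-x^*\|^2\le f(x)-f^*$ and $f(0)\le\frac92M^2$. We prove (i) in three steps.

*Step 1: $p_i\,\phi_i(x,p_i,\emptyset)\ge0$ on $G$.* Applying (4) with $p=p_ie_i$ shows that $\phi_i(x,p_i,\emptyset)\ne0$ on the connected set $\operatorname{int}G\times(0,\infty)$. Suppose it is negative there. Take $a\in\operatorname{int}G$ and a closed ball about $a$ inside $\operatorname{int}G$. Along a solution from $a-\delta e_i$, the velocity $\dot x_i$ is negative and bounded away from zero as long as the solution is in the ball. So it leaves the ball for every small $\delta>0$, contradicting stability. The case $p_i<0$ is symmetric, and continuity extends the inequality to $G$.

*Step 2: mean velocities.* Let $x=\tau\mathbb 1$ with $\tau\in[0,\frac12]$. Then $p=(s_1,q,-s_2)$, where

$$s_1=2M-\tau,\qquad q=1-\tau,\qquad s_2=M+\tau.$$

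We use the sets from the proof of Proposition 4.2, with $\beta_1=-1$ and $\beta_2=1$. Here $h_j(s)=\eta_j(1-e^{-cs})$ with a common $c=c(\tau)>0$. The value $h_1(s)$ is continuous in $\tau$ by the closed-graph argument, and $e^{-c}=h_1(2)/h_1(1)-1$. So $c$ is continuous in $\tau$.

Put $z_j=1-\lambda_j/\eta_j$. We claim that the three mean velocities are

$$A_1(z_1-e^{-cs_1}),\qquad A_2(z_2-e^{-cq}z_1),\qquad A_3(e^{-cs_2}-z_2),\tag{10}$$

with $A_1,A_2,A_3>0$. For agents 1 and 3, the mean velocity is affine in $\lambda_j$ and vanishes only at $h_j(s_j)>0$. This gives the stated form, and Step 1 gives the sign.

The mean velocity of agent 2 is an affine function of $(\lambda_1,\lambda_2)$ plus a term $\gamma\Pr(S=\{1,2\})$. By (5), within the rectangle $[0,\eta_1)\times[0,\eta_2)$ the set $Z(q)$ is the segment $z_2=e^{-cq}z_1$. It contains $(0,h_2(q))$, where $0<h_2(q)<1$, but not $(0,0)$. Hence $\phi_2(x,q,\emptyset)$ and $\phi_2(x,q,\{2\})$ are nonzero and have opposite signs. Some distribution with full support therefore has mean zero.

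If $\gamma\ne0$, any small change in the marginals of this distribution could be compensated by adjusting $\Pr(S=\{1,2\})$. The convex set $Z(q)$ would then have interior points. Since it meets the open rectangle, it would have interior points there, which is false.

So $\gamma=0$, and (10) holds with $A_2=\phi_2(x,q,\emptyset)/(1-e^{-cq})$, which is positive by Step 1. All $A_j$ are continuous in $\tau$. Neither $A_2$ nor $c$ depends on $M$.

*Step 3: a slow sliding solution.* Setting all three expressions in (10) equal to $v$ gives

$$v\Big(\frac{e^{-cq}}{A_1}+\frac1{A_2}+\frac1{A_3}\Big)=e^{-cs_2}-e^{-c(s_1+q)}.$$

Since $s_1+q>s_2$, we get $0<v\le A_2e^{-cM}$. The corresponding values of $z_1,z_2$ satisfy

$$0<z_1<e^{cq}z_2,\qquad z_2<e^{-cs_2}.$$

Since $q\le s_2$, both lie in $(0,1)$, so they are valid duty cycles. Thus $v(\tau)\mathbb 1\in\mathcal F(\tau\mathbb 1)$, with $v$ positive and continuous.

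Let $c_0=\min c(\tau)$ and $C_0=2\max A_2(\tau)$ over $[0,\frac12]$. The solution $x=\tau\mathbb 1$ with $\dot\tau=v(\tau)$ and $\tau(0)=0$ needs time at least $e^{c_0M}/C_0$ to reach $\tau=\frac12$. Until then, $\frac{M+1}3-\tau\ge M/6$. The disturbance $-v(0)\mathbb 1$ proves the last assertion. ∎

By comparison, the exact-penalty dynamics with $\kappa>\|\nu^*\|_\infty$ are the subgradient flow of a $1$-strongly convex function. They satisfy $\|x(t)-x^*\|\le e^{-t}\|x(0)-x^*\|$ on the same instances.

### C. Distributed Implementation

Conditions (C1)–(C2) of [1] let an agent use its own constraints and the states and costs of itself and its neighbors. We now adopt this model and drop the restriction on where discontinuities may lie. Consider seven agents on a path, with

$$x_1\le x_2\le x_3\le x_4\ge x_5\ge x_6\ge x_7\tag{11}$$

and costs $\frac12(x_i-a_i)^2$. A *neighbor law* is a system $\dot x=\Phi(a,x)$ in which $\Phi_i$ depends only on the $a_j$ and $x_j$ with $|j-i|\le1$.

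**Theorem 5.4** (No definable neighbor law)**.** *For the constraints (11), no definable neighbor law that is locally bounded in $x$ is exact. This holds both for the Krasovskii regularization relative to $G$ and for the Filippov regularization on $\mathbb R^7$.*

*Proof.* Fix $a_2=a_3=a_5=a_6=0$, and split $\Phi$ into three blocks:

- $\Phi_L=(\Phi_1,\Phi_2)$, a function of $a_1$ and $(x_1,x_2,x_3)$;
- $\Phi_C=(\Phi_3,\Phi_4,\Phi_5)$, a function of $a_4$ and $(x_2,\dots,x_6)$;
- $\Phi_R=(\Phi_6,\Phi_7)$, a function of $a_7$ and $(x_5,x_6,x_7)$.

Both regularizations have the form (1), where $W$ requires the state arguments of the blocks to lie in sets $W_L,W_C,W_R$. In the Krasovskii case, each set is cut out by the inequalities (11) among the arguments of its block. In the Filippov case, it consists of the points near which the block is continuous, with the hyperplanes $x_2=x_3$ and $x_5=x_6$ removed where applicable. By (D1), these latter sets are open with null complement. In both cases, each set depends definably on the cost parameter of its own block only.

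On $W$, the pair $y=(x_2,x_3)$ lies in one of two *modes*. Mode $0$ is $Y^0=\{x_2<x_3\}$. Mode $1$ is $Y^1=\{x_2=x_3\}$ in the Krasovskii case and $Y^1=\{x_2>x_3\}$ in the Filippov case. The same applies to $(x_6,x_5)$.

Given $\tau$, let $V_L^\sigma$ be the set of limits of $\Phi_L$ along sequences in $W_L$ that tend to $\tau\mathbb 1$ in mode $\sigma$. Define $V_C^{\sigma\sigma'}$ and $V_R^{\sigma'}$ likewise. These sets are nonempty and compact.

*Step 1: limits can be glued at generic points.* Call $(a_1,\tau)$ *regular* if the following holds for each $\sigma$, each $v\in V_L^\sigma$, and each sequence $y^j\to(\tau,\tau)$ in $Y^\sigma$. There are $x_1^j\to\tau$ such that $(x_1^j,y^j)\in W_L$ for large $j$, and $\Phi_L\to v$ along these points.

We claim that, for all but countably many $\tau$, the pair $(a_1,\tau)$ is regular for all but countably many $a_1$. For $\zeta\in\mathbb R^3$, consider the bounded definable function

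$$d_\zeta(a_1,y)=\min\Big\{1,\ \inf_{x_1:\,(x_1,y)\in W_L}\big\|\zeta-\big(x_1,\Phi_L(a_1,x_1,y)\big)\big\|\Big\}.$$

For fixed $a_1,\zeta,\sigma$, it has a limit as $y\to(\tau,\tau)$ in $Y^\sigma$, except for finitely many $\tau$. When $Y^\sigma$ is a line, this follows from (D1). When it is a half-plane, (D1) shows that, except for finitely many $\tau$, the function is continuous on a small open half-disc about $(\tau,\tau)$. Its cluster values then form an interval. These values belong to the frontier of its two-dimensional graph. By (D2) and (D3), they form a finite set except for finitely many $\tau$, and a finite interval of this kind is a single point.

For fixed $\zeta$ and $\sigma$, the set of $(a_1,\tau)$ at which the limit fails to exist is definable. By (D3), it has dimension at most one. So for all but finitely many $\tau$, it contains only finitely many $a_1$.

Discard these exceptions for all $\zeta\in\mathbb Q^3$ and both $\sigma$. Since $d_\zeta$ is $1$-Lipschitz in $\zeta$, the limit then exists for every $\zeta$. For $\zeta=(\tau,v)$ with $v\in V_L^\sigma$, the lower limit is zero, so the limit is zero. This is regularity, and the claim follows. The same argument applies to $(a_7,\tau)$.

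*Step 2: reduction to Lemma 4.1.* Fix $\tau>0$ outside both countable exceptional sets, and let $a_1,a_7$ be regular. The set of limits of $\Phi$ at $\tau\mathbb 1$ along $W$ is

$$\bigcup_{\sigma,\sigma'}V_L^\sigma\times V_C^{\sigma\sigma'}\times V_R^{\sigma'}.$$

One inclusion follows by passing to a subsequence with fixed modes. For the other, take a sequence $(x_2^j,\dots,x_6^j)$ that realizes the central value, and choose $x_1^j$ and $x_7^j$ by regularity.

Hence $0\in\mathcal F(\tau\mathbb 1)$ if and only if some distribution $\pi$ on $\{0,1\}^2$, with $\lambda_1=\Pr(\sigma=1)$ and $\lambda_2=\Pr(\sigma'=1)$, satisfies

$$0\in(1-\lambda_1)\operatorname{co}V_L^0+\lambda_1\operatorname{co}V_L^1,$$

$$0\in\textstyle\sum_{\sigma,\sigma'}\pi_{\sigma\sigma'}\operatorname{co}V_C^{\sigma\sigma'},$$

$$0\in(1-\lambda_2)\operatorname{co}V_R^0+\lambda_2\operatorname{co}V_R^1 .$$

Put $s_1=a_1-3\tau$, $s_2=a_7-3\tau$ and $q=\tau-a_4$. The first and third conditions define convex sets $\Lambda_1(s_1)$ and $\Lambda_2(s_2)$. The marginals of the distributions satisfying the second form a convex set $Z(q)$.

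Let $s_1,s_2\ge0$. Stationarity at $\tau\mathbb 1$ for the agents other than $4$ forces the multipliers $s_j+2\tau$, $s_j+\tau$ and $s_j$ along the two arms. These are nonnegative. Stationarity for agent $4$ reads $q=s_1+s_2$, so $\tau\mathbb 1$ is optimal exactly when this equation holds. Exactness would therefore give (5) with $\beta_1=\beta_2=1$, contradicting Lemma 4.1(ii). ∎

*Remark* 5.5 (Solutions without convexification)*.* The projected dynamics in [1] are not convexified, but this does not help a neighbor law. If a solution starts at a Lyapunov stable optimizer, it is constant, so $\Phi(a,x^*(a))=0$. In the notation above, $\Phi_L$, $\Phi_R$ and $\Phi_C$ then vanish at $\tau\mathbb 1$ for all $s_1\ge0$, $s_2\ge0$ and $q\ge0$, respectively. Thus $\tau\mathbb 1$ is also a rest point when $q\ne s_1+s_2$. •

## VI. Examples

*The projection is not local.* Take (11), $x=0$ and $a=(1,0,0,-2,0,0,1+\varepsilon)$ with $|\varepsilon|\le1$. The projection of $p=a$ onto the tangent cone is $(\varepsilon/7)\mathbb 1$. Indeed, this vector makes all constraints tight, and the remainder is a nonnegative combination of the rows. The velocity of agent 1 under the projected dynamics of [1] therefore depends on the cost of agent 7. Theorem 5.4 shows that no definable, locally bounded neighbor law repairs this.

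*Isotonic regression.* The constraints $x_1\le\dots\le x_n$ are of network type, and (9) becomes

$$\dot x_i=r(p_i)\,\mathbf 1[x_i<x_{i+1}]-r(-p_i)\,\mathbf 1[x_{i-1}<x_i],$$

with missing indicators set to one. For quadratic costs this is a bounded, definable neighbor law, and it does not use $n$. Reversing the last three inequalities in (11) thus turns an impossible problem into a solvable one.

*Two links and three users.* The capacity constraints $x_1+x_2\le1$ and $x_2+x_3\le1$ satisfy (A1)–(A2) and are not of network type. By Theorem 5.2, even this problem admits no exact switching law.

## VII. Conclusions

We have determined, under (A1)–(A2), when agents that know their own costs and switch on their own constraints can do without multipliers and a penalty parameter. This is possible exactly for constraints of network type, and on three ordered agents it already costs a stable law exponential time. For general constraints, access to the states and costs of neighbors does not rescue definable, locally bounded laws. Our results do not cover auxiliary states, unbounded gains, or switching on constraints several hops away. Whether a fixed larger switching radius enlarges the solvable class on arbitrarily large networks remains open.
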